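# Total Unimodularity and Low-Rank Concave Integer Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a concave quadratic function of rank $k$ over the integral points of a polyhedron with a totally unimodular constraint matrix. For every fixed $k$, we find an $\epsilon$-approximate solution in time $\epsilon^{-k/2}$ times a polynomial in the input size. Earlier algorithms with this type of guarantee require a separable objective or a fixed number of integer variables. We need neither. The analysis rests on a covering theorem: if the objective varies by at most $\omega$ on the integral points, then their images under its $k$ linear forms lie in polynomially many balls of radius $\sqrt\omega$. We also show that exact optimization is NP-hard already for network flows with one concave quadratic arc, which answers a question of Del Pia, and that the exponent $k/2$ is optimal under the Strong Exponential Time Hypothesis.

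*Key words:* integer quadratic programming, approximation algorithm, low rank, total unimodularity, concave cost flow, Erdős–Pósa property

## 1 Introduction

The subject of this paper is the problem

$$\min\Big\{f(x):=h^\top x-\sum_{i=1}^k q_i(a_i^\top x)^2\ :\ Wx\le w,\ x\in\mathbb Z^n\Big\}.\tag{IQP}$$

All data are integral, the $q_i$ are positive, and the $m\times n$ matrix $W$ is totally unimodular (TU). The vectors $a_i$ are arbitrary and are encoded in binary. Up to scaling and an additive constant, every rational concave quadratic of rank $k$ has this form. Thus (IQP) contains the low-rank concave versions of the quadratic assignment, flow and $s$–$t$ cut problems.

Let $X$ be the feasible set, and let $f_{\min}$ and $f_{\max}$ be the infimum and the supremum of $f$ on $X$. A point $x^\diamond\in X$ is an *$\epsilon$-approximate solution* if
$$f(x^\diamond)-f_{\min}\le\epsilon\,(f_{\max}-f_{\min}).$$
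On an infeasible or unbounded instance, an algorithm must report that fact.

Vavasis [21] showed that the continuous problem can be approximated in this sense in polynomial time when $k$ is fixed. This does not settle (IQP), even though the polyhedron is integral, because $f_{\max}$ can be far larger on the polyhedron than on $X$. For instance, if $x_1$ is binary, adding a huge multiple of $x_1(1-x_1)$ leaves (IQP) unchanged and makes the continuous guarantee useless.

Del Pia [7] treated the separable case, where the $a_i$ are unit vectors. Separability costs nothing in continuous optimization, but it is a real restriction here: adding the equations $y_i=a_i^\top x$ can make the subdeterminants exponentially large. Our main result removes it.

**Theorem 1.** *For every fixed $k$ there is an algorithm that, given $\epsilon\in(0,1]$, finds an $\epsilon$-approximate solution to (IQP) in time $\epsilon^{-k/2}$ times a polynomial in the input size. It only solves linear programs over $\{x:Wx\le w\}$.*

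The difficult instances are those in which $h^\top x$ almost cancels the quadratic term at every integral point. The permitted error can then be exponentially smaller than the variation of the quadratic term. The next theorem shows that total unimodularity allows such cancellation only if the linear forms take essentially few values.

**Theorem 2.** *For every $k$ there is an integer $c_k$ with the following property. Let $W$ be an $m\times n$ TU matrix, $w\in\mathbb Z^m$, $A\in\mathbb R^{k\times n}$ and $h\in\mathbb R^n$. Suppose that the values of $h^\top x-\|Ax\|^2$ on $X=\{x\in\mathbb Z^n:Wx\le w\}$ lie in an interval of length $\omega$. Then $AX$ can be covered by $(m+n)^{c_k}$ Euclidean balls of radius $\sqrt\omega$.*

The bound does not depend on $A$, $h$ or $w$. The case $\omega=0$ is worth stating separately.

**Corollary 1.** *If $\|Ax\|^2$ agrees with an affine function on $X$, then $Ax$ takes at most $(m+n)^{c_k}$ values on $X$.*

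### 1.1 The network flow case

Del Pia [7, Section 2.3] asked whether the separable problem and its continuous relaxation can be solved exactly in polynomial time when $k$ is fixed and all subdeterminants are at most $1$, or at most $2$, in absolute value. He noted that this was open even for $k=1$, and even for network flows. We answer all these questions.

**Theorem 3.** *Fix $k\ge1$. Consider the minimum cost flow problem, with integral or with real flows, in which $k$ arcs have concave quadratic costs and all other arcs have linear costs.*

1. *The problem is NP-hard.*
2. *Under the Strong Exponential Time Hypothesis (SETH), there is no $\gamma>0$ for which $\epsilon$-approximate solutions can be found in time $\epsilon^{-(k/2-\gamma)}$ times a polynomial in the input size.*

Hence, under SETH, the exponent of $1/\epsilon$ is optimal both in Theorem 1 and in the algorithms of [7].

## 2 Related problems and algorithms

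Section 2.1 compares our results with earlier work, Section 2.2 outlines the proofs, and Section 2.3 discusses their limits.

### 2.1 Related problems

**Few integer variables.** Del Pia [6] approximates concave mixed-integer quadratic programs of fixed rank, and in [8] he handles every quadratic with a fixed number of negative eigenvalues. Over the integral points of a polytope of fixed dimension, polynomials can be approximated [5, 11] and quadratics can be minimized exactly [2]. All these results fix the number of integer variables.

**Low-rank objectives.** Low-rank concave minimization is solvable in polynomial time over a polytope when linear optimization is tractable and a short list of its edge directions is given [15]. TU polytopes may have exponentially many edge directions. Even planar projections of path polytopes can have superpolynomially many vertices [4]. The schemes of [10, 14] give multiplicative guarantees under sign and monotonicity assumptions, which exclude the cancellation that we must handle.

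**Concave cost flows.** Tuy et al. [20] give a polynomial-time algorithm for a flow model with fixed numbers of sources and of nonlinear arcs. The networks in Theorem 3 have arbitrary supplies and capacities. Over general polyhedra, NP-hardness with one negative eigenvalue is due to Pardalos and Vavasis [17].

### 2.2 Proof techniques

Our algorithm is a standard branch and bound in $\mathbb R^k$, and the novelty is in its analysis. The analyses in [7, 21] bound $f_{\max}-f_{\min}$ from below using a feasible point near the midpoint of two distant feasible points. Without separability no such point need exist. We use Theorem 2 instead: if many boxes survive, then $f_{\max}-f_{\min}$ is large.

To prove Theorem 2, we fix $x\in X$ and construct positive costs under which a move $y$ away from $x$ costs about $\|Ay\|^2$. Disjoint expensive moves are then almost orthogonal in $\mathbb R^k$, so there are at most $k$ of them. The main work is to deduce that a constant number of linear equations, chosen from a short list, confine all moves to a constant number of scales. For circulations we use the half-integral Erdős–Pósa theorem of Kawarabayashi, Král', Krčál and Kreutzer [13]. We reach all TU matrices through Seymour's decomposition theorem [19].

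The networks for Theorem 3 use the bridge gadget of Zadeh [22], in the form developed by Disser and Skutella [9] to prove hardness results on parametric flows. As in [17], linear terms are arranged to cancel the concave square.

### 2.3 Extensions and open questions

Concavity cannot be dropped from Theorem 1 unless P = NP, even for rank one. Take a graph with $\mu\ge\binom\kappa2$ edges, and binary variables with $x_{uv}\le x_u$ and $x_{uv}\le x_v$ for each edge $uv$. The square of
$$\sum_{uv}x_{uv}-\binom\kappa2+(\mu+1)\Big(\sum_vx_v-\kappa\Big)$$
has polynomial range, and its minimum is zero exactly when there is a clique of size $\kappa$.

Our constant $c_k$ is very large, and the algorithm is not strongly polynomial. Can one take $c_k=O(k)$? We also do not know whether Theorem 2 holds for matrices with subdeterminants bounded by $2$.

## 3 Approximation algorithm

In this section we derive Theorem 1 from Theorem 2.

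### 3.1 Description of the algorithm

Multiply each $a_i$ by a power of two and divide $q_i$ by its square, so that $1\le q_i<4$. Let $A$ have rows $a_i^\top$. In this section $\mathbb R^k$ carries the Euclidean norm given by $\|t\|^2=\sum_i q_it_i^2$. Set
$$L:=(m+n)^{c_k}\big\lceil 8\sqrt{k/\epsilon}\,\big\rceil^k.$$

**Step 1. Feasibility and boundedness.** Minimize the functions $\pm a_i^\top x$ and $h^\top x$ over $Wx\le w$. If one of these LPs is infeasible or unbounded, report the same for (IQP). Otherwise choose a power of two $\delta\ge1$, of polynomial encoding length, with $AX\subseteq[-\delta,\delta]^k$. Start a list containing this box.

**Step 2. Linearization.** For the center $t$ of each listed box, compute
$$\varphi(t):=\min\{f(x)+\|Ax-t\|^2:x\in X\}$$
and a minimizer $x(t)$. This objective is affine in $x$, so one LP suffices.

**Step 3. Pruning and refinement.** Let $\rho^2:=4k\delta^2$. Delete each box whose value $\varphi(t)$ exceeds the least value in the list by more than $\rho^2$. If $\rho^2<1$, or if more than $L$ boxes remain, return the best point $x(t)$ found. Otherwise split every box into $2^k$ equal boxes, halve $\delta$, and go to Step 2.

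### 3.2 Operation count

**Proposition 1.** *The algorithm runs within the time bound of Theorem 1.*

*Proof.* There are polynomially many rounds, since $\delta$ is halved in each. A round solves at most $2^kL$ LPs of polynomial size. Since $W$ is TU, integral optimal solutions can be found in polynomial time [18]. ∎

### 3.3 Correctness of the algorithm

**Proposition 2.** *The algorithm returns a correct report or an $\epsilon$-approximate solution.*

*Proof.* The polyhedron is integral. If some $a_i^\top x$ is unbounded on it, then $f$ tends to $-\infty$ along an integral ray. If $Ax$ is bounded, then $f$ is bounded below exactly when $h^\top x$ is. So Step 1 is correct.

Let $x^*$ be optimal. Every point of a box is within distance $\rho$ of its center, and $\varphi\ge f_{\min}$ everywhere. A box containing $Ax^*$ has $\varphi(t)\le f_{\min}+\rho^2$, so it is never deleted. The returned point therefore has value at most $f_{\min}+\rho^2$. If $\rho^2<1$ it is optimal, because $f$ is integral on $X$.

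Let $\omega=f_{\max}-f_{\min}$. It remains to show that at most $L$ boxes survive when $\rho^2>\epsilon\omega$. A surviving box has $\varphi(t)\le f_{\min}+2\rho^2$. Hence $\|Ax(t)-t\|\le\sqrt2\rho$, and the box lies within distance $3\rho$ of $AX$. By Theorem 2, the surviving boxes are covered by $(m+n)^{c_k}$ balls of radius $3\rho+\sqrt\omega\le8\delta\sqrt{k/\epsilon}$. Comparing volumes shows that there are at most $L$ of them. ∎

## 4 The covering theorem

We now prove Theorem 2. Constants hidden in $O(\cdot)$ depend only on $k$. By scaling we may assume $\omega=1$, and the case $\omega=0$ follows by letting $\omega$ decrease to zero. It suffices to find polynomially many balls of polynomial radius, since each can be covered by polynomially many unit balls.

### 4.1 Binary problems and costs

A family of vectors is *unimodular* if each minimal linear dependency can be scaled to have coefficients in $\{0,\pm1\}$. We call the scaled dependencies *circuits*. The columns of a TU matrix form such a family. Every integral dependency of a unimodular family is a *conformal* sum of circuits, that is, a sum without cancellation in any coordinate.

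Fix $x^0\in X$. For $x\in X$, conformal decomposition in the kernel of $[W\ {-I}]$ gives $x-x^0=\sum_j\alpha_jv_j$. There are at most $m+n$ terms, the $\alpha_j$ are positive integers, and $v_j$ and $Wv_j$ have entries in $\{0,\pm1\}$. Moreover, $x^0+\sum_j\beta_jv_j\in X$ for all integers $0\le\beta_j\le\alpha_j$.

If $\alpha_j\ge2$ and $\beta=\lfloor\alpha_j/2\rfloor$, then
$$2\beta^2\|Av_j\|^2=2f(x^0+\beta v_j)-f(x^0)-f(x^0+2\beta v_j)\le2,$$
so $\alpha_j\|Av_j\|\le3$. Dropping all such terms moves $Ax$ by at most $3(m+n)$. We may therefore restrict every variable and every slack to lie within $m+n$ of its value at $x^0$.

Write each variable and slack as a constant plus a sum of binary variables, and give each binary variable a twin constrained to equal it. Both operations preserve total unimodularity. Thus we may assume that
$$X=\{x\in\{0,1\}^E:Mx=b\},$$
where $M$ is TU with no zero column and $|E|\ge3$. We must cover $AX$ by $|E|^{O(1)}$ balls of radius $|E|^{O(1)}$.

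Fix $x\in X$ and reverse the signs of the coordinates in which $x_e=1$. Then $X-x$ becomes
$$Y:=\{y\in\{0,1\}^E:My=0\}.$$
The function $\ell(y)=f(x+y)-f(x)+\|Ay\|^2$ is linear, and it differs from $\|Ay\|^2$ by at most $1$ on $Y$. So $\ell(y)+\mathbf 1^\top y\ge0$ on the nonnegative circuits, which generate the cone $\{y\ge0:My=0\}$. By Farkas' lemma there are *costs* $r_e\ge1$ such that $r(y):=\sum_er_ey_e$ equals $\ell(y)+2\cdot\mathbf 1^\top y$ on $\ker M$. It follows that
$$\big|\,\|Ay\|-\sqrt{r(y)}\,\big|\le\sqrt{2|E|+1}\le|E|\qquad(y\in Y).\tag{1}$$
The *height* of a nonzero vector is the largest cost in its support.

We use two elementary facts repeatedly.

* **(F1)** If $|\,\|a\|-\sqrt r\,|\le\eta$ and $\max\{r,\eta^2\}\le R$, then $|\,\|a\|^2-r\,|\le3\eta\sqrt R$.
* **(F2)** Among any $k+1$ nonzero vectors in $\mathbb R^k$, two form an angle whose cosine has absolute value at least $1/k$. Otherwise their normalized Gram matrix would be strictly diagonally dominant.

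**Lemma 1.** *Suppose that $y_1,\dots,y_{k+1}$ and all sums of two of them satisfy $|\,\|Ay\|-\sqrt{r(y)}\,|\le\eta$. Then $r(y_i)\le(30k\eta)^2$ for some $i$.*

*Proof.* Otherwise $\|Ay_i\|\ge\sqrt{r(y_i)}/2$ for all $i$. Let $r(y_i)\ge r(y_j)$. Applying (F1) to $y_i$, $y_j$ and $y_i+y_j$ gives $2|\langle Ay_i,Ay_j\rangle|\le13\eta\sqrt{r(y_i)}$. The absolute cosine is then at most $26\eta/\sqrt{r(y_j)}<1/k$, contrary to (F2). ∎

### 4.2 Circulations

Paths and cycles are directed, and we identify them with their incidence vectors. Throughout this subsection, $N$ is sufficiently large in terms of $k$, and $\Gamma:=N^{14}$. We are given a loopless digraph $D$ with at most $N$ arcs, arc costs $r\ge1$, and a matrix $A$ with $k$ rows and one column per arc, such that
$$\big|\,\|Ay\|-\sqrt{r(y)}\,\big|\le N\quad\text{for every 0/1 circulation }y.\tag{2}$$
Subdigraphs inherit this hypothesis. A cycle is *high* if its height is at least $\Gamma$. By Lemma 1, there are no $k+1$ arc-disjoint high cycles.

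**Proposition 3.** *There are a set $Z$ of $O(1)$ arcs and $O(1)$ intervals of the form $[\lambda,\Gamma\lambda]$, called windows, such that the height of every cycle of $D-Z$ lies in a window.*

For $\tau\ge1$, let $D_\tau$ consist of the arcs of cost at most $\tau$, and let $F_\tau$ be the set of arcs on cycles of $D_\tau$. Let $U$ be a strong component of $D_\tau$. Choose paths $P_u$ in $U$ from a fixed root to each vertex $u$ of $U$. For a path $\sigma$ of $D$ from $u\in U$ to $v\in U$, define
$$a(\sigma):=A(P_u+\sigma-P_v).$$
This vector is additive under concatenation.

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_j$ be arc-disjoint nonempty paths with ends in $U$. If some 0/1 circulation $y$ agrees with $\sum_i\sigma_i$ outside $F_\tau$, then*
$$\Big|\,\big\|\textstyle\sum_ia(\sigma_i)\big\|-\sqrt{\sum_ir(\sigma_i)}\,\Big|\le N^5\sqrt\tau.$$

*Proof.* Subtract from $y$ the $j$ circulations $P_u+\sigma_i-P_v$. The result $z$ is an integral circulation on $F_\tau$ whose entries have absolute value at most $2N$. Adding at most $2N^2$ cycles of $F_\tau$ makes it nonnegative. Hence $z$ is a signed sum of at most $2N^3$ cycles of $F_\tau$.

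By (2), each such cycle $c$ has $\|Ac\|\le2N\sqrt\tau$. So $\|Az\|\le4N^4\sqrt\tau$. Also $|r(y)-\sum_ir(\sigma_i)|\le N\tau$. Now apply (2) to $y$. ∎

A cycle $g$ of $D_\tau$ *guards* $\tau$ if every cycle of $D-V(g)$ lies in $D_\tau$. It then guards every larger value too. An arc is *$\tau$-heavy* if its cost is at least $\Gamma\tau$.

**Lemma 3.** *Let $g$ guard $\tau$, and let $U$ be its strong component in $D_\tau$. A path with no internal vertex on $g$ cannot contain $2^k$ arc-disjoint subpaths, each with both ends in $U$ and with a $\tau$-heavy arc.*

*Proof.* Suppose it does. By extending the subpaths, we may take them to be consecutive, say $\sigma_1,\dots,\sigma_{2^k}$.

We first show that Lemma 2 applies to every concatenation $\sigma$ of consecutive ones. Prepend a shortest path in $U$ from $V(g)$, and append a shortest path in $U$ to $V(g)$. The resulting walk has no internal vertex on $g$. Delete closed subwalks between repeated internal vertices. Since $g$ guards $\tau$, this removes only arcs of $F_\tau$. Closing the remainder along $g$ gives a cycle that agrees with $\sigma$ outside $F_\tau$.

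Select the most expensive $\sigma_i$, pass to the side of it that contains more subpaths, and repeat. This selects at least $k+1$ subpaths. For any two of them, $\sigma_i$ and $\sigma_l$ with $i<l$, the larger of their costs, say $R$, is the largest cost among $\sigma_i,\dots,\sigma_l$.

Let $\eta=N^5\sqrt\tau$. Write $e(i,l)=\|a(\sigma)\|^2-r(\sigma)$ for $\sigma=\sigma_i\cdots\sigma_l$, with value zero on an empty range. Then
$$2\langle a(\sigma_i),a(\sigma_l)\rangle=e(i,l)-e(i+1,l)-e(i,l-1)+e(i+1,l-1).$$
By Lemma 2 and (F1), each term has absolute value at most $3\eta\sqrt{2^kR}$. Every subpath satisfies $\sqrt{r(\sigma_j)}\ge N^2\eta$, and hence $\|a(\sigma_j)\|\ge\sqrt{r(\sigma_j)}/2$. The absolute cosines between the selected vectors are therefore at most $24\cdot2^{k/2}/N^2$, contrary to (F2). ∎

The next lemma is the main step. Set $s:=17^{2^{k+1}}$.

**Lemma 4.** *Suppose that $g_1,\dots,g_s$ guard $\tau$, that any two of them share a vertex, and that each arc lies in at most two of them. Then some set of $O(1)$ arcs meets every cycle of height at least $\Gamma^3\tau$.*

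*Proof.* Let $\theta=\Gamma^2\tau$ and $g=g_1$. An *ear* is a path or cycle that starts and ends on $g$ and has no other vertex on $g$.

**Claim 1.** *There is a set $S$ of arcs with the following properties.*

1. *Each ear contains at most $2^k$ arcs of $S$.*
2. *Each ear with a $\theta$-heavy arc meets $S$.*
3. *Each ear that meets $S$ has an arc of cost greater than $\theta$.*
4. *No cycle of $D-V(g)$ meets $S$.*

*Proof of claim.* Let $U'$ be the strong component of $g$ in $D_\theta$. Cut a walk at its visits to $U'$. Its *score* is the number of pieces that have both ends in $U'$ and contain a $\theta$-heavy arc. For $v\notin V(g)$, let $\Phi(v)$ be the largest score of a walk that ends at $v$ and has no vertex on $g$, except possibly its first. Put $\Phi=0$ on $V(g)$.

A closed walk avoiding $g$ has no $\theta$-heavy arc, and either all or none of its vertices are in $U'$. Deleting it from a walk preserves the score. So Lemma 3, applied to $\theta$, gives $\Phi<2^k$. Clearly $\Phi(u)\le\Phi(v)$ for every arc $uv$ with $v\notin V(g)$.

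Let $S$ consist of the arcs $uv$, not belonging to $U'$, for which $v\in V(g)$ or $\Phi(u)<\Phi(v)$. Monotonicity gives (1) and (4) of the claim. An ear contained in $D_\theta$ lies in $U'$, which gives (3).

For (2), take the piece of the ear that contains the heavy arc, say from $u$ to $v$. It has no arc of $U'$. Either $v\in V(g)$ or $\Phi(v)\ge\Phi(u)+1$, and in both cases the piece meets $S$. ⋄

Let $\mu$ be the maximum of $\sum_{e\in S}y_e$ over circulations with $0\le y\le1$. By total unimodularity, this LP and its dual have integral optimal solutions. The dual solution gives nonnegative integral arc weights, of total $\mu$, under which each cycle $c$ has weight at least $|c\cap S|$. A cycle with a $\theta$-heavy arc meets $g$, so it is a union of ears and meets $S$. The at most $\mu$ arcs of positive weight therefore meet all such cycles. It remains to prove the following.

**Claim 2.** $\mu=O(1)$.

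*Proof of claim.* Split an optimal 0/1 circulation into arc-disjoint cycles. Those that meet $S$ are high, so there are at most $k$ of them. Hence one cycle $C$ has at least $\mu/(k2^k)$ ears containing an arc of cost greater than $\theta$. Mark one such arc in each of these ears.

All the $g_i$ lie in one strong component $U$ of $D_\tau$, and consecutive marks are separated by a vertex of $U$. By Lemma 3, a subpath of $C$ with $2^k+2$ marks meets every $g_i$.

If $\mu$ is large, then $C$ has many disjoint subpaths with $2(2^k+2)+1$ marks each. Consider one of them, with middle mark $e$. Walk forward from the head of $e$ and list the first visits to $g_1,\dots,g_s$ in order of occurrence, as $v_1,\dots,v_s$. Break ties arbitrarily. Define $u_1,\dots,u_s$ in the same way, walking backward from the tail of $e$.

The path $C[v_1,v_s]$ has no internal vertex on the cycle that is visited last. By Lemma 3, fewer than $2^k$ of the paths
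$$C[v_p,v_{17p}],\qquad p=1,17,17^2,\dots,s/17,$$
contain a $\tau$-heavy arc. The same holds for the paths $C[u_{17p},u_p]$. There are $2^{k+1}$ values of $p$, so for some $p$ neither path contains such an arc.

Call these two paths the *runs*, and call $\sigma=C[u_p,v_p]$ the *link*. Each run meets more than $16p$ of the $g_i$. Fewer than $2p$ of the $g_i$ contain an internal vertex of the link.

Define the vectors $a(\sigma)$ using the strong component of $D_{\Gamma\tau}$ that contains $U$. Cover $\mathbb R^k$ by $O(1)$ cones of angular diameter at most $\pi/3$. If $\mu$ exceeds a constant depending on $k$, there are four links $\sigma_1,\dots,\sigma_4$ with the same $p$ whose vectors lie in the same cone.

Discard the fewer than $8p$ cycles $g_i$ that contain an internal vertex of one of these links. The remaining cycles share no arc with the links. Each of the eight runs still meets more than $8p$ of them, so we can assign to each run a cycle that it meets, using eight different indices.

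Close each link into a closed walk. Follow its forward run to the assigned cycle, and follow that cycle until it meets the cycle assigned to the backward run. Then follow the latter cycle to the backward run, and continue to the start of the link. Together the four walks use each link arc once. They use every other arc at most three times: at most once as part of $C$, and at most twice as part of the $g_i$. All these other arcs are in $F_{\Gamma\tau}$.

Replace each link by a single new arc. An integral circulation with values in $[0,3]$ is a sum of three 0/1 circulations, by the integer decomposition property of TU systems [18, Chapter 19]. One of the three contains at least two new arcs. Restoring the links, we see that Lemma 2, with $\Gamma\tau$ in place of $\tau$, applies to a set $\{\sigma_j:j\in J\}$ with $2\le|J|\le4$. It also applies to each single link, because its closed walk contains a cycle through the new arc.

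Let $\eta=N^5\sqrt{\Gamma\tau}$ and $R=\max_{j\in J}r(\sigma_j)$. By (F1),
$$\Big\|\sum_{j\in J}a(\sigma_j)\Big\|^2-\sum_{j\in J}\|a(\sigma_j)\|^2\le18\eta\sqrt R.$$
On the other hand, $\sqrt{r(\sigma_j)}>\sqrt\theta=N^2\eta$, so $\|a(\sigma_j)\|\ge\sqrt{r(\sigma_j)}/2$. All cosines between these vectors are at least $1/2$. The left-hand side is therefore at least $N^2\eta\sqrt R/4$, a contradiction. ⋄

This proves the lemma. ∎

We use the following theorem of [13]. It is stated there for vertices, and the version for arcs follows by passing to the line digraph.

> For every $j$ there is a number $\phi(j)$ such that the following holds for every digraph and every set $S$ of its arcs. Either there are $j$ cycles that each meet $S$ and together use no arc more than twice, or some set of at most $\phi(j)$ arcs meets every cycle that meets $S$.

*Proof of Proposition 3.* We use induction on the maximum number of vertex-disjoint high cycles, which is at most $k$. If it is zero, the window $[1,\Gamma]$ suffices. Otherwise, let $K$ bound the numbers of arcs and windows given by the induction hypothesis, and take $j$ large in terms of $K$ and $k$.

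If $D$ has no $j$ high cycles that use each arc at most twice, the quoted theorem finishes the proof. Otherwise let $\tau$ be least such that $D_\tau$ has such cycles $g_1,\dots,g_j$. By minimality, a set $Z_0$ of at most $\phi(j)$ arcs meets all high cycles of height less than $\tau$.

By induction, each digraph $D-V(g_i)$ has an arc set $Z_i$ and windows as in the proposition. Each $Z_i$ meets at most $2K$ of our cycles. Hence we can keep at least $j/(4K+1)$ indices so that no kept $Z_i$ meets a kept cycle. No $k+1$ of the cycles are pairwise vertex-disjoint. By Ramsey's theorem, $s$ of the kept cycles pairwise intersect, say $g_1,\dots,g_s$. They all lie in $D':=D-(Z_1\cup\dots\cup Z_s)$.

Collect the windows of these $s$ cycles, together with $[1,\Gamma]$ and $[\tau,\Gamma\tau]$. They leave $O(1)$ maximal uncovered intervals $(\alpha,\beta)$ in $(\tau,\infty)$, where $\beta=\infty$ is allowed.

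For each such interval, consider the subdigraph of $D'$ formed by the arcs of cost less than $\beta$. A cycle of this subdigraph that avoids $g_i$ has its height in a window, and hence has height at most $\alpha$. So $g_1,\dots,g_s$ guard $\alpha$ there. Lemma 4 gives $O(1)$ arcs that meet all cycles of $D'$ with height in $[\Gamma^3\alpha,\beta)$, and three more windows cover $[\alpha,\Gamma^3\alpha]$. Let $Z$ consist of all these arcs together with $Z_0,\dots,Z_s$. ∎

### 4.3 Decomposition

We return to the matrix $M$, with columns $M_e$. A *port* is the empty set, a single nonzero vector, or a *triangle*, by which we mean three vectors that span a plane and sum to zero. Let $T$ be a tree with leaf set $E$. The *parts* at an internal node $t$ are the subsets of $E$ lying in the components of $T-t$. We need Seymour's theorem in the following form.

**Lemma 5.** *There is a tree $T$ with leaf set $E$ and at most $2|E|$ nodes such that, at every internal node, the parts $H$ have ports $C_H$ with the following properties.*

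1. *The columns in $H$ together with $C_H$ form a unimodular family. For $y\in\ker M$, the vector $d_H(y):=\sum_{e\in H}y_eM_e$ lies in the span of $C_H$.*
2. *The disjoint union $B$ of the ports is of one of three types.*
   * *Graphic: after a linear isomorphism, all vectors of $B$ have the form $\mathbf 1_v-\mathbf 1_u$.*
   * *Cographic: $B$ is the arc set of a weakly connected digraph $G$, and its dependencies are exactly the tensions $(p(v)-p(u))_{uv\in B}$ of potentials $p$. Each triangular port is the set of arcs at a vertex of degree three, called its center.*
   * *Small: at most ten ports are nonempty.*

*Proof.* The matroid of $M$ is obtained by a tree of 1-, 2- and 3-sums from graphic matroids, cographic matroids and copies of $R_{10}$. See [19], and [1, Theorem 6] for the tree form in the 3-connected case.

Keep the elements that the sums delete. The resulting generalized parallel connection is regular [3]. By uniqueness of unimodular representations [16], it is represented by a unimodular family that extends the columns of $M$. The spans of the two sides of a tree edge meet in the span of the shared vectors, which form a port after a choice of signs. Attach each $e\in E$ as a leaf with port $\{M_e\}$. This gives both properties, except for the statement about centers.

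At a cographic node, identify parallel vectors. The graph can then be taken 3-edge-connected, and triangles are 3-edge cuts. Suppose such a cut has at least two vertices on each side. Replace the node by two adjacent nodes, obtained by shrinking one side or the other, which share this triangle. Two 3-edge cuts of a 3-edge-connected graph do not cross, so every old port lies in one of the new nodes. Repeat until every 3-edge cut surrounds a single vertex.

If several tree edges at a cographic node carry the same triangle, move them to a new adjacent node consisting of that triangle, which is graphic. Restore parallel vectors by subdividing edges, and give each triangle the copies next to its center. Finally, suppress the tree nodes of degree two. ∎

A *label* of a part $H$ is a vector $\gamma\in\{0,1\}^H$ with $M\gamma\in\pm C_H$.

**Lemma 6.** *Let $y\in\mathbb Z_+^H$ with $My\in\operatorname{span}C_H$. Then $y$ is a sum of labels and of nonnegative circuits supported in $H$. No label is needed if $My=0$, and one suffices if $My\in\pm C_H$.*

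*Proof.* We treat a triangle, the other cases being simpler. Write $My=\alpha c+\beta c'$, where $\alpha,\beta\ge0$ and $c,c',c-c'\in\pm C_H$. By unimodularity, $\alpha$ and $\beta$ are integers. Decompose the dependency $(y,-\alpha,-\beta)$ conformally.

No circuit in this decomposition uses both $c$ and $c'$. Otherwise the substitution $c+c'=2c'+(c-c')$ would give a minimal dependency with coefficients of absolute values $1$ and $2$. We thus obtain $\alpha$ labels for $c$, $\beta$ labels for $c'$, and circuits supported in $H$. ∎

Consider a cographic node and $y\in\ker M$. Expressing each $d_H(y)$ in terms of $C_H$ gives a dependency of $B$, which is the tension of some potential $p_y$. Another choice of coefficients changes $p_y$ only at the centers, up to an additive constant. So $p_y(u)-p_y(v)$ is a well-defined linear function of $y$ whenever $u$ and $v$ are not centers.

We call these differences and the maps $d_H$ *probes*. They are defined before $x$ is chosen, and there are $|E|^{O(1)}$ of them. Each takes $|E|^{O(1)}$ values on the $\{0,\pm1\}$-vectors of $\ker M$. Indeed, by Lemma 6 after sign changes, $d_H(y)$ is then a sum of at most $|H|$ vectors from $\pm C_H$.

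**Proposition 4.** *Fix $x\in X$, with $Y$ and $r$ as in Section 4.1. There are $O(1)$ probes and $O(1)$ intervals $[\lambda,|E|^{O(1)}\lambda]$ such that every nonzero $y\in Y$ on which these probes vanish has its height in one of the intervals.*

*Proof.* Call a nonnegative circuit *cheap* if its cost is at most $\vartheta:=(30k|E|)^2$. We include $[1,\vartheta]$ among the intervals.

*Reduction to one node.* To each nonnegative circuit that is not cheap, associate the internal nodes of the subtree of $T$ spanned by its support. By (1) and Lemma 1, no $k+1$ of these subtrees are disjoint. For subtrees of a tree, the packing and covering numbers agree. So some set of at most $k$ internal nodes meets them all. Call these nodes *central*.

A part at a central node is *quiet* if its branch contains no central node. Every nonnegative circuit inside a quiet part is cheap. Select the probes $d_H$ of the at most $k^2$ other parts at central nodes, and cut the corresponding tree edges.

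If these probes vanish on $y$, then the restriction of $y$ to each component of the resulting forest belongs to $Y$. On a component without a central node, the height is at most $\vartheta$. The probes at a central node take the same values on $y$ as on its restriction to the component of that node. It therefore suffices to treat one central node, and vectors $y$ supported on its quiet parts.

*A model made of labels.* Order $E$ by cost, breaking ties. For each quiet part $H$, each $c\in\pm C_H$ and each $e\in H$, keep one label $\gamma$ with $M\gamma=c$ whose most expensive element is $e$, if there is one. We keep at most $6|E|$ labels.

For a vector $z$ indexed by the kept labels, define $Az$, $r(z)$ and $d_H(z)$ by evaluating at $\sum_\gamma z_\gamma\gamma$. Call $z$ *balanced* if $\sum_Hd_H(z)=0$. Lemma 6 has two consequences, for a suitable $N=|E|^{O(1)}$.

* **(P1)** For each $y$ there is a balanced integral $z\ge0$ with $d_H(z)=d_H(y)$ for all $H$, which uses no label of $H$ when $d_H(y)=0$. If the height of $y$ exceeds $\vartheta$, it is within a factor $|E|$ of the largest cost of a label used by $z$.
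* **(P2)** If $z$ is a balanced 0/1 vector and $d_H(z)\in\pm C_H\cup\{0\}$ for all $H$, then $|\,\|Az\|-\sqrt{r(z)}\,|\le N$.

For (P1), decompose $y$ on each part and replace each label by its kept representative. For (P2), note that $\sum_\gamma z_\gamma\gamma$ is a member of $Y$ plus at most $6|E|^2$ cheap circuits, and apply (1) to each term. We enlarge $N$ polynomially as needed below.

*Small node.* Select $d_H$ for every nonempty port. Then $z=0$ in (P1), so the height is at most $\vartheta$.

*Graphic node.* Each nonempty port involves two or three vertices. For each such vertex $u$ of a quiet part $H$, create a copy $u_H$. Join it to $u$ by two opposite arcs, each of cost $1$ and with zero column in $A$. Represent a kept label of $H$ with $M\gamma=\mathbf 1_v-\mathbf 1_u$ by an arc $u_Hv_H$, with cost $r(\gamma)$ and column $A\gamma$.

In a 0/1 circulation of this digraph, the label arcs form a balanced vector $z$. Each $d_H(z)$ is supported on the vertices of the port, has entries in $\{0,\pm1\}$, and has sum zero. So it lies in $\pm C_H\cup\{0\}$, and (P2) yields hypothesis (2).

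Apply Proposition 3, and select $d_H$ for each part that owns an arc of $Z$. If these probes vanish on $y$, the vector $z$ from (P1) extends to a nonnegative circulation that avoids $Z$. Its most expensive label lies on a cycle in its support, so the cost of that label lies in a window. By (P1), it suffices to widen the windows by a factor $|E|$.

*Cographic node.* Replace each arc $c$ of $G$ by a path with one arc for each kept label of its part that satisfies $M\gamma=\pm c$. Direct this arc along $c$ or against $c$ according to the sign. Contract $c$ if there is no such label. The balanced vectors are exactly the tensions of the resulting digraph $D$, which has at most $N$ vertices.

For a vertex set $I$, let $z(I)$ be the tension of its indicator function, and put $a(I)=Az(I)$ and $r(I)=r(z(I))$. Both are additive in $I$ and vanish for $I=V(D)$. Call $I$ *closed* if no arc leaves it. Then $z(I)$ is a 0/1 vector. The three arcs of a triangular port all enter or all leave its center, so $d_H(z(I))$ is, up to sign, the sum of a subset of $C_H$. Such a sum lies in $\pm C_H\cup\{0\}$. By (P2), every closed set satisfies
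$$\big|\,\|a(I)\|^2-r(I)\,\big|\le N(2\|a(I)\|+N).\tag{3}$$

Call a strong component $Q$ of $D$ *large* if $\|a(Q)\|\ge N^4$. A large component is *last* if it reaches no other large component, and *first* if no other large component reaches it.

We show that there are at most $k$ last components. Let $I_0$ be the union of the components that are reachable from last components and are not large. Then $\|a(I_0)\|\le N^5$, and the union of $I_0$ with any set of last components is closed. For two last components $Q,Q'$, apply (3) to $I_0$, $I_0\cup Q$, $I_0\cup Q'$ and $I_0\cup Q\cup Q'$. This gives
$$|\langle a(Q),a(Q')\rangle|\le2N\big(2N^5+2\|a(Q)\|+2\|a(Q')\|+N\big).$$
The absolute cosine is $O(N^{-2})$, so (F2) gives the bound. Passing to complements shows in the same way that there are at most $k$ first components.

Choose one vertex in each first or last component. For each chosen vertex, take a part $H$ whose subdivided port contains it, and a vertex of $G$ on that port which is not a center. Select the probes $d_H$ of these parts, and the potential differences between these vertices of $G$.

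Suppose these probes vanish on $y$. The vector $z$ from (P1) is the tension of a potential $p$ that does not decrease along arcs. This potential is constant on each selected subdivided port, so it has the same value at all chosen vertices. Each level set $I=\{p\ge j\}$ is closed, and contains all the chosen vertices or none. Hence it contains all the large components or none. In both cases $\|a(I)\|\le N^5$, and (3) gives $r(I)\le4N^{10}$. Every label used by $z$ enters some level set. So the height of $y$ lies in $[1,\max\{\vartheta,4N^{10}\}|E|]$. ∎

### 4.4 Counting

*Proof of Theorem 2.* Fix $x^0\in X$. Classify the points $x\in X$ by the probes that Proposition 4 selects for $x$, and by the values of those probes at $x-x^0$. There are $|E|^{O(1)}$ classes. Fix one, and choose in its image under $A$ a maximal set $Q_0$ of points at pairwise distance at least $2|E|$. It suffices to show that $|Q_0|\le|E|^{O(1)}$.

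Let $Ax$ and $Ax'$ be distinct points of $Q_0$. The probes of $x$ vanish on $x'-x$. By (1), $\|Ax'-Ax\|^2$ is within a factor $4|E|$ of the height of this difference. So there are $K=O(1)$ and $\Theta=|E|^{O(1)}$ such that the distances from any one point of $Q_0$ to the others lie in $K$ intervals $[\lambda,\Theta\lambda]$. The intervals may depend on the point.

As long as $Q_i$ has diameter $\delta_i>0$, cover it by $\lceil3\Theta\sqrt k\,\rceil^k$ boxes of diameter at most $\delta_i/(3\Theta)$. Let $Q_{i+1}$ be its intersection with the fullest box. After $j$ steps a single point remains.

For each $i<j$, this point is at a distance in $[\delta_i/2,\delta_i]$ from some point of $Q_i$. Any two of these $j$ distances differ by a factor greater than $\Theta$. Hence $j\le K$, and $|Q_0|\le\lceil3\Theta\sqrt k\,\rceil^{kK}$. ∎

Together with Section 3, this completes the proof of Theorem 1.

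## 5 The network flow case

We now prove Theorem 3. Take a CNF formula with $\mu$ clauses and $k\nu$ variables $z_{ji}\in\{\pm1\}$, where $1\le j\le k$ and $1\le i\le\nu$. A clause $\kappa$ with $L_\kappa$ literals on distinct variables can be written as
$$\sum_{j,i}w_{\kappa ji}z_{ji}\ge2-L_\kappa,\qquad w_{\kappa ji}\in\{0,\pm1\}.$$
Let $\ell=\nu+1$, and put $w_{\kappa ji}=0$ when $\kappa=0$ or $i=\ell$.

**The network.** We describe a circulation problem in which flows may be negative. For each $j$ there is an arc $t_js_j$ with flow $x_j$. For each $j$ and each $\kappa=0,\dots,\mu$ there is a *chain*, with nodes $s^0=s_j$, $t^0=t_j$ and new nodes $s^i,t^i$ for $1\le i\le\ell$. Let $c_i=4\nu\,2^{\ell-i}+w_{\kappa ji}$. Stage $i$ of the chain has four arcs:

| Arc | $s^{i-1}s^i$ | $s^{i-1}t^i$ | $s^it^{i-1}$ | $t^it^{i-1}$ |
|---|---|---|---|---|
| Flow | $y_1\ge0$ | $y_2\le0$ | $y_3\le c_i$ | $y_4\ge-c_i$ |

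The chain ends with arcs $s^\ell s'_\kappa$ and $t'_\kappa t^\ell$, whose flows $\xi,\xi'$ lie in $[-\nu,\nu]$. For $\kappa=0$ these flows are fixed to zero. For $\kappa\ge1$, an arc $s'_\kappa t'_\kappa$ has upper bound $L_\kappa-2$.

Within a chain, let $u_{i-1}=(y_1+y_2+y_3+y_4)/2$ at stage $i$, and let $u_\ell=(\xi+\xi')/2$. Flow conservation gives $u_{i-1}+u_i=y_1+y_4$ and $u_{i-1}-u_i=y_2+y_3$. Hence
$$|u_{i-1}|\le u_i+c_i.\tag{4}$$
Conversely, any integers satisfying (4) are realized by
$$y_1=\max\{0,u_{i-1}\},\quad y_2=u_{i-1}-y_1,\quad y_3=y_1-u_i,\quad y_4=u_i+y_2,$$
with $\xi=\xi'=u_\ell$. Conservation also shows that $x_j$ is the sum of $u_0$ over the $\mu+1$ chains of $j$. Likewise, the flow on $s'_\kappa t'_\kappa$ is the sum of $u_\ell$ over the $k$ chains of $\kappa$.

**The objective.** Let $\psi$ be the piecewise linear interpolation of $\xi^2$ at the integers. It is convex, so on $[-\nu,\nu]$ it is modeled by parallel unit arcs with linear costs. We minimize
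$$F=2(\mu+1)\sum_{\text{chains}}\Big[\sum_{i=1}^\ell(2c_iu_i+c_i^2)+\frac{\psi(\xi)+\psi(\xi')}2\Big]-2\sum_{j=1}^kx_j^2.$$
The coefficients are integral, and only $k$ arcs are nonlinear.

By (4), we have $2c_iu_i+c_i^2\ge u_{i-1}^2-u_i^2$. Also $(\psi(\xi)+\psi(\xi'))/2\ge u_\ell^2$. So each bracket is at least $u_0^2$, and the Cauchy–Schwarz inequality gives $F\ge0$.

**Claim 3.** *The minimum of $F$ is zero if and only if the formula is satisfiable.*

*Proof of claim.* Suppose $F=0$. Then (4) is tight everywhere, and all chains of the same $j$ have the same $u_0$. In each chain there are therefore signs $\pi_1,\dots,\pi_\ell$ with
$$u_0=\sum_i\pi_ic_i+\pi_\ell u_\ell=4\nu\sum_i\pi_i2^{\ell-i}+\Big(\sum_i\pi_iw_{\kappa ji}+\pi_\ell u_\ell\Big).$$
The term in parentheses has absolute value at most $2\nu$, and it is zero for $\kappa=0$. Different sign vectors change the other term by at least $8\nu$. So all chains of $j$ have the same signs, and the term in parentheses always vanishes. With $z_{ji}=\pi_i\pi_\ell$ we obtain $u_\ell=-\sum_iw_{\kappa ji}z_{ji}$. The bound on $s'_\kappa t'_\kappa$ now says that clause $\kappa$ is satisfied.

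Conversely, take a satisfying assignment. In each chain of $j$, put $\pi_0=\pi_\ell=1$, and $\pi_i=z_{ji}$ otherwise. Define $u_\ell=-\sum_iw_{\kappa ji}z_{ji}$ and $u_{i-1}=\pi_{i-1}\pi_i(u_i+c_i)$. For $i\ge1$ we have $|u_i|\le4\nu(2^{\ell-i}-1)+2\nu\le c_i$, so (4) holds with equality. The value $u_0$ does not depend on $\kappa$. This gives a feasible integral circulation with $F=0$. ⋄

The circulation just constructed has entries $O(\mu\nu2^\nu)$, so we may impose bounds of this size on all arcs. Shifting each flow by its lower bound gives an ordinary network with supplies and capacities. A concave function attains its minimum at a vertex, and the vertices are integral. Hence, for integral and for real flows alike, the minimum is $0$ if the formula is satisfiable and at least $1$ otherwise. This proves NP-hardness.

On the feasible region we have $0\le F\le R$, for some computable $R=4^\nu\operatorname{poly}(\nu,\mu)$. An $\epsilon$-approximate solution with $\epsilon=1/(2R)$ therefore decides satisfiability. An algorithm as in the second part of the theorem, where we may assume $\gamma<k/2$, would do so in time $2^{(1-2\gamma/k)k\nu}\operatorname{poly}(\nu,\mu)$ for formulas with $k\nu$ variables. SETH [12] excludes this. Theorem 3 follows. ∎
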